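# How Many Rules Does a Locally Exceptional yet Globally Representative Subgroup Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representative subgroup discovery searches for sub-populations that stand out on a target variable while matching the whole population on a control variable. We ask whether such a subgroup exists whenever the control does not explain the target, and how long its description must be.

For a control with $K$ classes, the worst-case answer is exactly $K$ rules. This holds for languages that can restrict a numeric attribute without ties and that meet a mild closure condition. A union of $s\ge K$ rules can always be exactly representative and keep a fraction $(s-K+1)/(s+1)$ of the impact that survives every adjustment for the control, and $2K$ rules keep all of it. In the worst case $s\ge K$ rules keep at most $(s-K+1)/K$, and fewer than $K$ keep nothing.

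For a single conjunction of linear conditions we find a dichotomy. With a binary control and at least two attributes with continuous, decaying densities, two conditions always reveal an unexplained effect, of one sign or the other. With three or more classes, there is a Gaussian population whose unexplained effect is invisible to every representative convex subgroup.

## I. Introduction

Subgroup discovery summarises data by short descriptions of sub-populations in which a target variable behaves unusually [2], [3]. Often part of this behaviour has a known cause, which the analyst does not wish to rediscover. Kalofolias, Boley and Vreeken [1] therefore proposed to look for subgroups that are also *representative*: a control variable should be distributed within the subgroup as it is in the population. They gave an $O(n\log n)$ tight optimistic estimator for a balanced binary control, and named controls with more classes as a next step.

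Any such search, however fast, presumes that there is something to find. An exceptional and exactly representative subgroup does show that the control is not the whole story. The converse is far less clear. If the search comes back empty, may we conclude that the control explains the data?

Suppose, for instance, that we study a health outcome and control for income. We may split income at the median, or into three brackets. The second choice looks like a harmless refinement of the first. We will see that it can make a strong effect invisible to every representative conjunction, whatever its length.

In this work we determine when the converse holds, and what it costs in description length. As a benchmark we use the *unexplained impact*, the impact that the best rule retains under the least favourable adjustment for the control. We obtain three results.

1. **One conjunction.** For a binary control and regular densities in dimension at least two, the converse holds for conjunctions of two linear conditions, if deviations of either sign count. It can fail for one linear condition and for axis-parallel boxes. For $K\ge3$ classes it can fail for all convex subgroups (Theorem 1).
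2. **Several rules.** If rules can restrict a numeric attribute without ties, and a closure condition holds, then unions of $K$ rules restore the converse, and $K-1$ do not. We determine the guaranteed fraction of the unexplained impact within a factor of two for every number of rules, and exactly for binary controls (Theorem 2).
3. **One attribute.** For intervals of a single such attribute the transition is immediate: $K-1$ intervals may see nothing, and $K$ always attain the whole unexplained impact (Theorem 3).

The guarantees of Theorem 2 carry over to finite data, with every class count correct up to rounding.

## II. Preliminaries

In this section we fix our notation and recall the topological tool that we need.

### A. Representative subgroups

We model the **global population** $P$ as a probability space, and return to finite data in Sec. III-D. It carries an integrable **target variable** $y$ with mean $\bar y$, and a **control variable** $c$ with $K\ge2$ classes of probabilities $p_1,\dots,p_K>0$. A **subgroup** is an event $Q\subseteq P$, and we ignore null sets. Its **impact** and **imbalance** are

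$$f(Q)=\mathbb E\big[1_Q\,(y-\bar y)\big],\qquad b_k(Q)=\mathbb E\big[1_Q\,(1_{c=k}-p_k)\big],\quad k=1,\dots,K-1 .$$

The impact is coverage times mean shift, which is the impact function of [1] up to normalisation. We call $Q$ **representative** if $b(Q)=0$. For $\mathbb P(Q)>0$ this says that the control has the same distribution in $Q$ as in $P$. The **score** $m(Q)=(b(Q),f(Q))\in\mathbb R^K$ is additive over disjoint subgroups, and $m(P)=0$.

A **language** $\mathcal L$ is a family of subgroups, called **rules**, that includes $\emptyset$. It is **admissible** if

- **(A1)** there is a numeric attribute $t$ without ties, that is, with an atomless distribution, such that $Q\cap\{a\le t<a'\}\in\mathcal L$ for all $Q\in\mathcal L$ and all $a,a'\in[-\infty,\infty]$; and
- **(A2)** the set of scores of rules is closed.

The attribute $t$ may depend on the target, the control and the other attributes in any way. Applying its distribution function, we may take it to be uniform on $[0,1]$.

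The usual language consists of conjunctions of interval conditions on numeric attributes and equality conditions on finite nominal attributes. It is admissible if there is at least one numeric attribute and none has ties, since scores then depend continuously on the thresholds. With numeric attributes only, we call its rules **boxes**.

### B. Splitting an interval

**Fact 1** (Hobby and Rice [4] for $q=2$; Alon [5]). *Let $h$ be an integrable $\mathbb R^K$-valued function on a bounded interval, and let $q\ge1$ be an integer. One can cut the interval at no more than $K(q-1)$ points and deal the pieces into $q$ shares, so that $h$ has the same integral over every share.*

Alon states this for positive measures. The standard proof does not use positivity, as we recall in Appendix D.

## III. Existence of Representative Subgroups

We first define what a representative search should be able to find. We then study single conjunctions, unions of rules, and finite populations.

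### A. The unexplained impact

Subtracting a function of the control from the target changes the impact to $f(Q)-\lambda\cdot b(Q)$ for some $\lambda\in\mathbb R^{K-1}$, and every $\lambda$ arises in this way. We say that the control **explains** the target on attributes $X=(X_1,\dots,X_d)$ if, for one $\lambda$, we have $f(Q)=\lambda\cdot b(Q)$ for all $Q=\{X\in A\}$. Equivalently, $\mathbb E[y-g(c)\mid X]=0$ for some function $g$. In that case every representative subgroup described by $X$ has zero impact.

The quantitative counterpart is the **unexplained impact** of a language,

$$v=\inf_{\lambda\in\mathbb R^{K-1}}\ \sup_{Q\in\mathcal L}\ \big(f(Q)-\lambda\cdot b(Q)\big)\ \ge 0 . \tag{1}$$

No representative rule has impact above $v$. A random choice among rules attains $v$, but is representative only on average.

**Proposition 1.** *Assume (A2), and let $D$ be the convex hull of the scores of rules.*

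*(i) We have $v=\max\{w:(0,w)\in D\}$. Hence there is a **lottery**, consisting of rules $Q_1,\dots,Q_n$ with probabilities $\alpha_i$, such that $\sum_i\alpha_i\,m(Q_i)=(0,v)$.*

*(ii) For the language of boxes on $X$, we have $v=0$ if and only if the control explains the target.*

*Proof.* The set $D$ is compact and convex, and contains $0$. By the minimax theorem we may exchange the infimum in (1) with the maximum over $D$. This gives (i).

If the control explains the target, then clearly $v=0$. For the converse, the complement of a box is a disjoint union of at most $2d$ boxes. Since $m(P)=0$, this gives $-D\subseteq 2d\,D$, so the origin lies in the relative interior of $D$. If $v=0$, then by (i) the vector $(0,1)$ is outside the span of $D$. Some linear functional therefore vanishes on $D$ and equals $1$ at $(0,1)$. This means that $f=\lambda\cdot b$ on all boxes, and boxes determine a signed measure. ∎

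### B. A single conjunction

We call a population **regular** if the signed measures $A\mapsto b_k(X\in A)$ and $A\mapsto f(X\in A)$ on $\mathbb R^d$ have continuous densities that are $O((1+|x|)^{-d-\varepsilon})$ for some $\varepsilon>0$. A **linear condition** has the form $\langle a,X\rangle\ge a_0$.

**Theorem 1.** *Let $d\ge2$.*

*(i) Let $K=2$ and let the population be regular. The control fails to explain the target if and only if some conjunction of two linear conditions is representative and has non-zero impact.*

*(ii) For $K=2$ there is a regular population in which the control does not explain the target, yet every representative half-space and every representative box has zero impact.*

*(iii) For every $K\ge3$ there is a regular population in which the control does not explain the target, yet every representative convex subgroup has zero impact.*

Part (i) is a Cramér–Wold theorem under a parity constraint (for the proof see Appendix A). The idea is to slide and turn the sides of a representative wedge while keeping it representative. If the impact stays zero, then target and imbalance are proportional on a small disc. A unique continuation argument extends this to the whole space.

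We prove (ii) and (iii) in Sec. V-A. By (iii), adding conditions to a conjunction cannot repair the problem for three classes. We therefore turn to disjunctions.

### C. Several rules

Let $\rho(K,s)$ be the supremum of all $\rho$ with the following property. For every population with $K$ classes and every admissible language, some representative union of at most $s$ rules has impact at least $\rho v$.

**Theorem 2.** *We have $\rho(K,s)=0$ for $s<K$, and $\rho(K,s)=1$ for $s\ge2K$. For $K\le s\le 2K-1$,*

$$\frac{s-K+1}{s+1}\ \le\ \left\lceil\frac{K+1}{s-K+1}\right\rceil^{-1}\ \le\ \rho(K,s)\ \le\ \frac{s-K+1}{K}.$$

*For a binary control, $\rho(2,2)=\tfrac12$ and $\rho(2,3)=1$. All lower bounds are attained by rules on disjoint intervals of $t$. The upper bounds hold even for balanced classes and the usual language on one numeric and one nominal attribute.*

In particular, $1/(K+1)\le\rho(K,K)\le1/K$. The number of rules that guarantees the whole unexplained impact is $2K-1$ or $2K$.

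For the lower bounds we let the attribute $t$ play the role of the lottery's coin. The first lemma bounds how often we must switch between rules (for the proof see Appendix B).

**Lemma 1.** *Let $h_1,\dots,h_n:[0,1]\to\mathbb R^K$ be integrable, let $\alpha$ be a probability vector, and put $z=\sum_i\alpha_i\int h_i$.*

*(i) There is a step function $u:[0,1]\to\{1,\dots,n\}$ with at most $2K$ pieces such that $\int h_{u(t)}(t)\,dt=z$.*

*(ii) If $h_i=1_{J_i}h$ for intervals $J_i$, then there is a union $T$ of at most $K$ intervals with $\int_Th=z$.*

The second lemma trades impact for brevity.

**Lemma 2.** *Let $Q$ be a union of $N$ rules on disjoint intervals of $t$, and let $q\ge1$ be an integer. There is a union of at most $K+\lfloor (N-K)/q\rfloor$ rules on disjoint intervals with score $m(Q)/q$.*

*Proof.* Apply Fact 1 to the density of $T\mapsto m(Q\cap\{t\in T\})$. The cuts divide the $N$ rules into at most $N+K(q-1)$ rules. Every share has score $m(Q)/q$, and one share receives at most a fraction $1/q$ of these rules. ∎

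For binary controls we can save one rule (for the proof see Appendix C).

**Lemma 3.** *For $K=2$ and an admissible language, some union of at most three rules on disjoint intervals is representative and has impact at least $v$.*

*Proof of Theorem 2.* Take the lottery of Proposition 1, and let $h_i$ be the density of $T\mapsto m(Q_i\cap\{t\in T\})$. Let $u$ be given by Lemma 1(i). On each piece of $u$, use the rule that $u$ names. This gives a union of at most $2K$ rules with score $(0,v)$.

For $K\le s<2K$, put $j=s-K+1$ and $q=\lceil (K+1)/j\rceil\le(s+1)/j$. Then $K/q<j$, so Lemma 2 gives at most $K+j-1=s$ rules with score $(0,v/q)$.

For $K=2$, Lemma 3 gives $\rho(2,3)\ge1$. Lemma 2 with $N=3$ and $q=2$ then gives $\rho(2,2)\ge\frac12$.

The upper bounds are proved in Sec. V-B. ∎

With a single attribute there is no trade-off at all.

**Theorem 3.** *Let the rules be the intervals of one numeric attribute without ties. Some representative union of at most $K$ intervals has impact $v$. For every $K$ there is such a population with $v>0$ in which every representative Boolean combination of $K-1$ intervals has zero impact.*

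*Proof.* Apply Lemma 1(ii) to the lottery of Proposition 1. The population is given in Sec. V-C. ∎

### D. Finite populations

In finite data, divisibility alone may rule out exact parity. Theorem 2 survives up to this rounding.

**Corollary 1.** *Let $P$ be finite, with $n_k$ entities in class $k$. Let $\mathcal L$ be closed under interval conditions on an attribute $t$ whose values are distinct. Let $s\ge K$, and let $\rho_0$ be the lower bound on $\rho(K,s)$ from Theorem 2. Then there are $\theta\in[0,1]$ and a union $Q$ of at most $s$ rules such that $f(Q)\ge\rho_0v$ and $Q$ contains $\lfloor\theta n_k\rfloor$ or $\lceil\theta n_k\rceil$ entities of each class $k$.*

*Proof.* Spread the $j$-th entity in the order of $t$ uniformly over the cell $[(j-1)/|P|,\,j/|P|)$. Apply the constructions of Theorem 2 to the lottery of Proposition 1. They divide $[0,1]$ into pieces, of which at most $s$ carry a rule of $\mathcal L$ and the others carry $\emptyset$. Each entity $e$ is selected on some fraction $x_e$ of its cell. The fractions in class $k$ sum to $\theta n_k$ for a common $\theta$, and their impact is at least $\rho_0v$.

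The constraints

$$\lfloor x_e\rfloor\le x'_e\le\lceil x_e\rceil,\qquad \lfloor\theta n_k\rfloor\le\sum_{c(e)=k}x'_e\le\lceil\theta n_k\rceil$$

define an integral polytope containing $x$. Choose a vertex $x'$ whose impact is at least that of $x$.

Assign each $e$ to a piece that overlaps its cell in positive length and whose rule contains $e$ exactly if $x'_e=1$. Such a piece exists, because $x'_e$ is a rounding of $x_e$. The entities assigned to one piece are consecutive. Hence $x'$ is the indicator of a union of at most $s$ rules. ∎

By the triangle inequality, a non-empty such $Q$ has a control distribution within total variation distance $K/|Q|$ of that of $P$.

## IV. Related Work

Representative subgroup discovery was introduced in [1], which studies how to search a given conjunctive language efficiently. To our knowledge, it has not been asked whether that language contains the subgroups one is searching for.

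In fair classification, Agarwal et al. [7] meet parity constraints by randomising over classifiers, and Proposition 1(i) is the same standard duality. Cotter et al. [8] approximate such randomised classifiers by deterministic ones using hashing. Lawless et al. [9] optimise fair rule sets under a complexity budget. Our question is complementary to theirs: which budget is always enough for exact parity?

That atomless information can replace randomisation goes back to Dvoretzky, Wald and Wolfowitz [10], who do not bound the complexity of the resulting sets. Stromquist and Woodall [11] bound the number of intervals for two alternatives. The idea of halving and keeping the simpler half is theirs, and Lemma 1 runs it on many copies of the interval at once. The counting step of Lemma 2 is also used by Goldberg and Li [12].

Closest in form is cake cutting with unequal entitlements, where each alternative has a single positive measure. Segal-Halevi [13] showed that $n$ agents may need $2n-2$ cuts, and Crew et al. [14] that $3n-4$ suffice. Our block population adapts the example of [13] to rules that may overlap. Lemma 3 adapts the two-agent averaging argument in [14] to signed measures.

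Without a control, half-spaces detect every effect, by the theorem of Cramér and Wold [15]. The last step in our proof of Theorem 1(i) is a known type of unique continuation argument, due to Riesz [16] and used for the X-ray transform by Ilmavirta and Mönkkönen [17]. The new step is to derive its hypothesis from representative wedges alone.

## V. Extremal Populations

In place of experiments, we give three populations that prove the negative statements above.

### A. A Gaussian population

Let $X$ be standard normal in $\mathbb R^d$, and let $Z=X_1+\xi$ with $\xi$ an independent standard normal. Cut the range of $Z$ into $K$ intervals of equal probability, and let $c$ be the interval containing $Z$. The target is $y=X_1$.

This population is regular. The control does not explain the target, since $\mathbb E[g(c)\mid X]$ is bounded and $X_1$ is not. For $Q=\{X\in A\}$ put $w(x)=\mathbb P(Q\mid X_1=x)$. The score of $Q$ depends only on $w$, and $f(Q)=\mathbb E[X_1w(X_1)]$.

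*Proof of Theorem 1(ii).* For $K=2$ we have $b(Q)=\mathbb E[w(X_1)\psi(X_1)]$, where $\psi(x)=\mathbb P(c=1\mid X_1=x)-\frac12$. The function $\psi$ is odd and has one strict sign for $x>0$.

For a half-space, $w$ is monotone. For a box, $w$ is a multiple of the indicator of an interval. In both cases $w(x)-w(-x)$ does not change sign for $x>0$. So $b(Q)=0$ forces $w$ to be even almost everywhere, and then $f(Q)=0$. ∎

*Proof of Theorem 1(iii).* Let $K\ge3$, and let $Q$ be convex and representative with $\mathbb P(Q)>0$. Marginals of log-concave functions are log-concave [18], so $w$ is log-concave. So is its Gaussian smoothing

$$\pi(z)=\mathbb P(Q\mid Z=z)=\mathbb E\,w\big(z/2+\xi/\sqrt2\big),$$

which is also real-analytic.

The average of $\pi$ over each class is $\mathbb P(Q)$. Hence $\pi$ takes this value in the interior of each of three disjoint intervals. A log-concave function with the same positive value at three points is constant between them. By analyticity, $\pi$ is constant everywhere. Gaussian smoothing is injective on bounded functions, so $w$ is constant almost everywhere, and $f(Q)=0$. ∎

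This failure is not an artefact of exact parity. For fixed $K\ge3$ and every $\varepsilon>0$ there is a $\delta>0$, independent of $d$, such that $\|b(Q)\|\le\delta$ implies $|f(Q)|\le\varepsilon$ for all convex $Q$. Otherwise, Helly's selection theorem would give a log-concave limit $w$ with zero imbalance and non-zero impact. The proof above excludes this.

### B. A population of blocks

In this example and the next, we specify a bounded vector $\beta\in\mathbb R^{K-1}$ with mean zero as a function of the attributes. Given the attributes, class $k<K$ has probability $1/K+\eta\beta_k$ for a small $\eta>0$, and class $K$ takes the rest. The classes are then balanced, and $b(Q)=\eta\,\mathbb E[1_Q\beta]$.

Fix $M>0$. A nominal attribute divides $P$ into $3K-1$ equally likely blocks. Below, $e_j$ is a unit vector and $\mathbf 1$ is the all-ones vector.

| Block | $y$ | $\beta$ |
|---|---|---|
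| $G_1,\dots,G_K$ | $1$ | $\mathbf 1$ |
| $R_j$ for $j<K$ | $0$ | $-Me_j$ |
| $S_j$ for $j<K$ | $0$ | $Me_j$ |
| $H$ | $-K$ | $-K\mathbf 1$ |

Within each block, $t$ is uniform on an interval. These intervals are disjoint and ordered as $G_1,R_1,G_2,\dots,R_{K-1},G_K,H$, and $S_j$ shares the interval of $R_j$. A rule is an interval of $t$, optionally restricted to one block. We rescale $f$ and $b$ so that each whole block contributes the entries of its row.

*Proof of the upper bounds in Theorem 2.* Consider the lottery that gives weight proportional to $M$ to the interval left of $H$, and weight proportional to $K$ to each $R_j$. Its mean imbalance is zero. Therefore

$$v\ \ge\ \frac{KM}{M+K(K-1)},$$

which tends to $K$ as $M\to\infty$.

Now let $Q$ be a representative union of $s$ rules with $f(Q)>0$. Let $r_j$ and $s_j$ be the fractions of $R_j$ and $S_j$ that it covers. From the table,

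$$0=b_j(Q)=f(Q)+M(s_j-r_j),$$

so $r_j>s_j$ for every $j$. This has two consequences.

First, an unrestricted interval covers the same part of $S_j$ as of $R_j$. So for each $j$, one of the rules is restricted to $R_j$. These $K-1$ rules meet no block $G_i$.

Second, no rule meets two blocks $G_i$. Such a rule would cover some $S_j$ completely, contradicting $r_j>s_j$.

Thus $Q$ meets at most $\min\{K,\,s-K+1\}$ of the blocks $G_i$, and this number bounds $f(Q)$. For $s<K$ this contradicts $f(Q)>0$. For $s\ge K$, divide by $v$ and let $M\to\infty$. ∎

### C. A folded population

Let $t$ be uniform on $[0,1]$, and put $\psi(t)=\sin^2(\pi t)$. Take $\beta_k=(\psi^k)'$ for $k<K$, and $y=(\psi^K)'$. Since $\psi^K$ is not a linear combination of lower powers of $\psi$, the control does not explain the target. So $v>0$ by Proposition 1(ii).

Identify the endpoints of $[0,1]$. A non-trivial Boolean combination $Q$ of $K-1$ intervals has at most $2K-2$ boundary points on this circle. It is therefore a union of at most $K-1$ arcs $[a_i,a_i')$. It is representative exactly if

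$$\sum_i\psi(a_i')^k=\sum_i\psi(a_i)^k,\qquad k=1,\dots,K-1 .$$

By Newton's identities, the multisets $\{\psi(a_i')\}$ and $\{\psi(a_i)\}$ then coincide. The equation thus also holds for $k=K$, which says that $f(Q)=0$. This completes the proof of Theorem 3. ∎

## VI. Discussion

Our lower bounds on $\rho$ use only that the imbalance has $K-1$ coordinates. They therefore apply to several controls at once, each matched in its marginal distribution. For controls with $K_1,\dots,K_L$ classes, replace $K$ by $1+\sum_\ell(K_\ell-1)$. So $L$ binary controls cost $L+1$ rules for a guaranteed fraction of the unexplained impact, and $2L+2$ rules for all of it.

On finite data, the inner maximisation in (1) is ordinary subgroup discovery for an adjusted target. The lottery can thus be found by column generation with standard branch-and-bound. Given the lottery, trying all thresholds finds the subgroup of Corollary 1 in polynomial time for fixed $K$ and $s$. We have no efficient method for growing $K$, where finding the cuts of Fact 1 is PPA-complete already for $q=2$ [19].

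Our negative results are worst-case statements, and a given dataset may need fewer rules. Theorem 1(i) is qualitative: it controls neither the size nor the sign of the impact. For $K\ge3$ we have not determined $\rho(K,s)$ exactly in the range $K\le s<2K$. There the two bounds of Theorem 2 differ by a factor of at most $(s+1)/K\le2$.

## VII. Conclusion

We studied whether asking for representativeness can hide effects that the control does not explain. For regular populations with at least two attributes and a binary control, two linear conditions always suffice to reveal such an effect. From three classes on, no family of convex descriptions always does. In admissible languages, one rule per class is necessary in the worst case and always sufficient, and two rules per class lose nothing. An extension of representative subgroup discovery to nominal controls should therefore enlarge the description language along with the search algorithm.

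## References

[1] J. Kalofolias, M. Boley, J. Vreeken. Efficiently discovering locally exceptional yet globally representative subgroups. *ICDM*, 2017. arXiv:1709.07941.

[2] W. Klösgen. Explora: a multipattern and multistrategy discovery assistant. *Advances in Knowledge Discovery and Data Mining*, 1996.

[3] S. Wrobel. An algorithm for multi-relational discovery of subgroups. *PKDD*, 1997.

[4] C. R. Hobby, J. R. Rice. A moment problem in $L_1$ approximation. *Proc. AMS* 16, 1965.

[5] N. Alon. Splitting necklaces. *Adv. Math.* 63, 1987.

[6] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[7] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

[8] A. Cotter, M. Gupta, H. Narasimhan. On making stochastic classifiers deterministic. *NeurIPS*, 2019.

[9] C. Lawless, S. Dash, O. Günlük, D. Wei. Interpretable and fair Boolean rule sets via column generation. arXiv:2111.08466.

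[10] A. Dvoretzky, A. Wald, J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Stat.* 22, 1951.

[11] W. Stromquist, D. R. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.* 108, 1985.

[12] P. W. Goldberg, J. Li. Consensus division in an arbitrary ratio. arXiv:2202.06949.

[13] E. Segal-Halevi. Cake-cutting with different entitlements: how many cuts are needed? arXiv:1803.05470.

[14] L. Crew, B. Narayanan, S. Spirkl. Disproportionate division. arXiv:1909.07141.

[15] H. Cramér, H. Wold. Some theorems on distribution functions. *J. London Math. Soc.* 11, 1936.

[16] M. Riesz. Intégrales de Riemann–Liouville et potentiels. *Acta Sci. Math. (Szeged)* 9, 1938.

[17] J. Ilmavirta, K. Mönkkönen. Unique continuation of the normal operator of the X-ray transform and applications in geophysics. *Inverse Problems* 36, 2020.

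[18] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[19] A. Filos-Ratsikas, P. W. Goldberg. The complexity of splitting necklaces and bisecting ham sandwiches. *STOC*, 2019.

## Appendix

Here we supply the remaining proofs.

### A. Proof of Theorem 1(i): two linear conditions

If the control explains the target, every representative subgroup described by $X$ has zero impact. For the other direction we first treat the plane. A **wedge** is a convex planar sector, with any apex and with opening angle strictly between $0$ and $\pi$.

**Lemma 4.** *Let $\beta,\phi:\mathbb R^2\to\mathbb R$ be continuous and $O((1+|x|)^{-2-\varepsilon})$, with $\int\beta=0$. Suppose that $\int_W\beta=0$ implies $\int_W\phi=0$ for every wedge $W$. Then $\phi=\lambda\beta$ for a constant $\lambda$.*

*Proof.* If $\beta\equiv0$, then $\phi$ integrates to zero over every quadrant, so $\phi\equiv0$. Assume now that $\beta\not\equiv0$. For a point $p$ and a unit vector $u$, define the ray integrals

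$$R_jh(p,u)=\int_0^\infty r^j\,h(p+ru)\,dr,\qquad j=0,1 .$$

For $h\in\{\beta,\phi\}$ they are continuous in $(p,u)$, by dominated convergence.

*Step 1: wherever $R_1\beta\ne0$, we have*

$$R_0\phi\cdot R_1\beta=R_0\beta\cdot R_1\phi. \tag{2}$$

Fix $p$, write $u_\theta=(\cos\theta,\sin\theta)$, and let $B(\theta)=\int_0^\theta R_1\beta(p,u_a)\,da$. Differences of $B$ are integrals of $\beta$ over sectors with apex $p$. The function $B$ is $C^1$, and it is $2\pi$-periodic because $\int\beta=0$. Call $\theta$ *good* if $B'(\theta)\ne0$ and $B(\theta')=B(\theta)$ for some $\theta'\not\equiv\theta\pmod\pi$.

Good angles are dense in $\{B'\ne0\}$. To see this, let $J$ be an open interval on which, say, $B'>0$, and suppose it contains no good angle. For $\theta\in J$, periodicity forces $B$ to take the value $B(\theta)$ again in $(\theta,\theta+2\pi)$. Hence $B(\theta+\pi)=B(\theta)$ throughout $J$. It follows that $B'(\theta+\pi)>0$ too. Then $B$ takes the value $B(\theta)$ in $(\theta,\theta+\pi)$, a contradiction.

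By continuity it suffices to prove (2) at $u=u_\theta$ for good $\theta$. Put $u'=u_{\theta'}$ and $\omega=|\det(u,u')|>0$. The wedge $W$ with apex $p$ spanned by $u$ and $u'$ has zero $\beta$-integral, and hence zero $\phi$-integral.

Translate $W$ by $\tau u'$. Then turn its side parallel to $u$ outwards by the angle $\delta$ about the new apex. Call the result $W_{\tau,\delta}$. For $h\in\{\beta,\phi\}$, as $(\tau,\delta)\to0$,

$$\int_{W_{\tau,\delta}}h=-\omega\tau\,\big(R_0h(p,u)+o(1)\big)+\delta\,\big(R_1h(p,u)+o(1)\big).$$

Since $R_1\beta(p,u)\ne0$, the intermediate value theorem gives, for small $\tau$, an angle $\delta=O(\tau)$ for which the $\beta$-integral vanishes. It satisfies $\delta/\tau\to\omega R_0\beta/R_1\beta$. The $\phi$-integral vanishes as well. Dividing it by $\tau$ and letting $\tau\to0$ gives (2).

*Step 2: proportionality on a disc.* Choose an open disc $U$ on which $\beta\ne0$. Along a chord $\{p+au\}$ of $U$, put

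$$F(a)=R_1\beta(p+au,u),\qquad G(a)=R_1\phi(p+au,u).$$

Then $F'=-R_0\beta$ and $F''=\beta$, and likewise $G'=-R_0\phi$ and $G''=\phi$. As $F''$ has a strict sign on the chord, $F$ has at most two zeros there. Away from them, (2) says that $G/F$ is locally constant. Differentiating twice shows that $\phi/\beta=G/F$ at these points.

The ratio $\phi/\beta$ is continuous on $U$. It is therefore constant on each chord, and so equals one constant $\lambda$ on all of $U$. Put $h=\phi-\lambda\beta$. By continuity, $h=0$ on $U$, and $R_1h(p,u)=0$ for all $p\in U$ and all $u$.

*Step 3: unique continuation.* Identify the plane with $\mathbb C$, so that $U=\{|z|<r_0\}$. In polar coordinates about $p\in U$,

$$\int h(z)\,\frac{z-p}{|z-p|}\,dA(z)=\int_0^{2\pi}e^{i\theta}R_1h(p,u_\theta)\,d\theta=0 .$$

Only $|z|\ge r_0$ contributes to the first integral, and there

$$\frac{z-p}{|z-p|}=\frac z{|z|}\,(1-p/z)^{1/2}\,(1-\bar p/\bar z)^{-1/2}.$$

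Expand in powers of $p$ and $\bar p$. The series converges uniformly for $|p|\le r_0/2$, and none of the binomial coefficients is zero. Hence

$$\int h(z)\,\frac z{|z|}\,z^{-j}\,\bar z^{-k}\,dA(z)=0\qquad\text{for all }j,k\ge0 .$$

By the Stone–Weierstrass theorem, polynomials in $1/z$ and $1/\bar z$ are dense in the continuous functions on $\{|z|\ge r_0\}\cup\{\infty\}$. Therefore $h\equiv0$. ∎

Now let $\beta$ and $\phi$ be the densities of $b$ and $f$ on $\mathbb R^d$. Assume that every representative conjunction of two linear conditions has zero impact.

For a two-dimensional subspace $V$, the marginals of $\beta$ and $\phi$ on $V$ are continuous and $O((1+|x|)^{-2-\varepsilon})$. The preimage of a wedge in $V$ is a conjunction of two linear conditions. By Lemma 4, the Fourier transforms satisfy $\hat\phi=\lambda_V\hat\beta$ on $V$.

If $\hat\beta\equiv0$, this gives $\phi\equiv0$. Otherwise fix $\zeta$ with $\hat\beta(\zeta)\ne0$. All planes $V$ through $\zeta$ have the same constant $\lambda=\hat\phi(\zeta)/\hat\beta(\zeta)$, and together they cover $\mathbb R^d$. In both cases $\phi$ is a multiple of $\beta$, so the control explains the target. ∎

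### B. Proof of Lemma 1: switching between rules

(i) Call a step function $u$ a *labelling*, and $\int h_{u(t)}(t)\,dt$ its *value*. The values of labellings with at most $2K-1$ jumps form a finite union of continuous images of simplices, which is compact. By approximation, we may thus assume that all $\alpha_i$ are multiples of $1/N$, where $N$ is a power of two.

We maintain $N$ labellings with average value $z$ and at most $2K-1$ jumps *in total*, and repeatedly halve $N$. Initially we take $\alpha_iN$ copies of the constant labelling $i$.

Arrange the labellings in pairs. For each pair $(u,u')$, form the function $h_{u(t)}(t)-h_{u'(t)}(t)$ on $[0,1]$. Lay these $N/2$ functions end to end, and apply Fact 1 with $q=2$. We obtain a sign function for each pair, with at most $K$ sign changes altogether, such that the signed differences have total integral zero.

Let $u^+$ follow $u$ where the sign is positive and $u'$ elsewhere, and let $u^-$ do the opposite. The family of all $u^+$ and the family of all $u^-$ have equal total values, which sum to $Nz$. So each family has average value $z$.

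Each sign change adds at most two jumps, so the two families have at most $4K-1$ jumps together. We keep one that has at most $2K-1$. When $N=1$, we have the required labelling.

(ii) By the same compactness argument we may again assume dyadic weights. We maintain $N$ finite unions of intervals, over which $h$ has average integral $z$, with at most $N+K-1$ intervals in total. Initially we take $\alpha_iN$ copies of $J_i$.

Arrange the sets in pairs, and count intervals by their left endpoints. The count of a pair $(A,A')$ is at least the total upward variation of $1_A+1_{A'}$, extended by zero outside $[0,1]$. Equality holds for nested sets. So replacing each pair by $(A\cap A',\,A\cup A')$ preserves the sum of indicators and does not increase the count.

Now halve and exchange as in (i). The count of a new pair exceeds the upward variation only at points where one set begins and the other ends. This happens only at sign changes, and costs one interval each time. The two families therefore have at most $N+2K-1$ intervals together. We keep one with at most $N/2+K-1$. When $N=1$, at most $K$ intervals remain. ∎

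### C. Proof of Lemma 3: three rules for a binary control

The point $(0,v)$ lies on the boundary of the planar set $D$. Hence it equals $\alpha\,m(Q_1)+(1-\alpha)\,m(Q_2)$ for two rules. If $\alpha\in\{0,1\}$ or $b(Q_1)=b(Q_2)$, one of these rules already suffices. Otherwise put

$$B(a)=\frac{b(Q_1\cap\{t<a\})-b(Q_2\cap\{t<a\})}{b(Q_1)-b(Q_2)},\qquad V(a)=f(Q_1\cap\{t<a\})-f(Q_2\cap\{t<a\}).$$

The function $B$ is continuous, with $B(0)=0$ and $B(1)=1$. For $x\in[0,1)$, let $\tau(x)$ be the first point at which $B$ equals $x$. Then $\tau$ is increasing.

Let $x'=x+\alpha \bmod 1$, and let $T_x$ run from $\tau(x)$ to $\tau(x')$, wrapping around from $1$ to $0$ if $x+\alpha\ge1$. Use $Q_1$ where $t\in T_x$, and $Q_2$ elsewhere. This is a union of at most three rules on disjoint intervals.

The increment of $B$ over $T_x$ is $\alpha$, so the union is representative. Its impact is

$$f(Q_2)+V(\tau(x'))-V(\tau(x))+V(1)\cdot1_{x+\alpha\ge1}.$$

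For uniform $x$, the point $x'$ is uniform too. The average impact is therefore $f(Q_2)+\alpha V(1)=v$, and some $x$ attains at least this value. ∎

### D. Proof of Fact 1: signed densities

We recall the argument of [6, Ch. 6]. Let $q$ be prime, and put $N=K(q-1)$. The ways of cutting the interval at $N$ points and assigning the pieces to $q$ shares form the $(N+1)$-fold join of a $q$-point set. This space is $(N-1)$-connected, and $\mathbb Z_q$ acts on it by shifting the shares.

The deviations of the $q$ integrals from their mean define a continuous equivariant map into an $N$-dimensional vector space. The group acts freely on the unit sphere of that space. By Dold's theorem, there is no equivariant map from an $(N-1)$-connected space to a free complex of dimension $N-1$. So the map has a zero.

For $q=q_1q_2$, split into $q_1$ shares, lay the pieces of each share end to end, and split it into $q_2$. This takes $K(q_1-1)+q_1K(q_2-1)=K(q-1)$ cuts. ∎
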